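# Self-Guided Belief Propagation – The Cost of a Single Opposing Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-guided belief propagation (SBP) switches on the couplings of an Ising model gradually and starts belief propagation (BP) from the previous fixed point at each step. It reaches the global minimum of the Bethe free energy if the model is attractive and all fields are positive. We determine how robust this guarantee is for models with bounded degree and bounded potentials.

(i) For small $h>0$, we construct attractive models with $\exp(\Omega(h^{-2/3}))$ variables, of which all but one have field $h$. The solution path is analytic and stable, yet it ends with all of these variables confidently in the negative state. The exact marginals, the Bethe optimum, and plain BP put almost all of them in the positive state.

(ii) The exponent $2/3$ is optimal for small steps. Suppose that all but $k\ge1$ variables have a field of at least $h$ and no repulsive edge. Then every fixed point that SBP reaches with steps of at most $ch$, for a constant $c$, is within $k\exp(O(h^{-2/3}))$ of the current Bethe optimum, both in free energy and in the $\ell_1$ distance of the means.

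The field strength that protects $N$ variables against one opposing field is therefore of order $(\ln N)^{-3/2}$.

**Index Terms:** Graphical models, belief propagation, homotopy continuation, Bethe free energy, lower bounds.

## 1 Introduction

Marginal inference on graphical models with loops is intractable in general, and belief propagation (BP) is one of the standard approximations. Its fixed points are the stationary points of the Bethe free energy [14]. There may be many of them, so the quality of BP depends on which one is selected.

Knoll, Weller, and Pernkopf [7] proposed to make this selection by a homotopy. Their self-guided belief propagation (SBP) starts with independent variables and tracks a fixed point while the couplings grow. They show that SBP finds the global Bethe minimum of *unidirectional* models with nonzero fields, i.e., of attractive models whose fields all have the same sign. They also report good results for fields of mixed signs.

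It is natural to expect that the guarantee survives approximately when only a few fields point the wrong way. The Bethe optimum itself is robust in this sense. If the other fields are at least $h$, then $k$ exceptions move its means by only $O(k/h)$ in total (Lemma 4).

In this work, we show that the corresponding worst-case quantity for SBP with small steps is
$$k\,\exp\big(\Theta(h^{-2/3})\big).$$
Degrees and potentials are bounded throughout, by constants large enough to admit our example.

For the lower bound, one weak opposing field reverses a model of size $\exp(\Omega(h^{-2/3}))$. The solution path has no fold, bifurcation, or instability, so tracking it more accurately does not help. The homotopy itself causes the error: plain BP from uniform messages is correct on almost all variables.

The upper bound holds for every schedule with steps of at most $ch$. It allows the run to jump between branches, and the $k$ exceptions may include repulsive edges. Its main tool is a product formula for the Bethe partition function.

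Both results concern SBP without the optional extrapolation of messages. They are asymptotic, and we do not optimize the constants.

Section 2 collects the background and discusses earlier work. Section 3 derives the product formula. Section 4 presents the lower bound and Section 5 the matching upper bound. Section 6 concludes.

## 2 Background

This section fixes the model class and the algorithm, and recalls the facts about BP that we need.

### 2.1 Model Specification

We consider $N$ variables $x_i\in\{-1,+1\}$ with
$$P(\mathbf x)\propto\exp\Big(\sum_{(i,j)\in \mathbf E}J_{ij}x_ix_j+\sum_i\theta_ix_i\Big),\qquad J_{ij}\neq0 .$$
An edge is *attractive* if $J_{ij}>0$ and *repulsive* otherwise. A model is attractive if all of its edges are. For $\Delta,W\ge1$, let $\mathcal M(\Delta,W)$ be the class of models with maximum degree at most $\Delta$ and $|J_{ij}|,|\theta_i|\le W$.

Fix $h\in(0,1]$. A variable is a *defect* if $\theta_i<h$ or if it is incident to a repulsive edge. SBP commutes with flipping variables, so defects may be counted after any such flips.

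The letters $c,C$ denote positive constants that may change from line to line. They depend only on the bounds on degrees and potentials, and in Section 4 on an accuracy parameter $\varepsilon$. Inequalities between vectors are entrywise.

### 2.2 Belief Propagation and SBP

We represent the message from $i$ to $j$ by $a_{ij}=\frac12\ln\big(\mu_{ij}(+1)/\mu_{ij}(-1)\big)$. The total fields, cavity fields, and means are
$$H_i=\theta_i+\sum_{j\in N(i)}a_{ji},\qquad p_{ij}=H_i-a_{ji},\qquad m_i=\tanh H_i .$$
With all couplings scaled by $\zeta\in[0,1]$, the BP update is
$$\mathcal{BP}_\zeta(a)_{ij}=f_{\zeta J_{ij}}(p_{ij}),\qquad f_J(p)=\operatorname{artanh}(\tanh J\,\tanh p).$$
For $J>0$ and $t=\tanh J$, the function $f=f_J$ is odd, increasing, and strictly concave on $[0,\infty)$, with $|f|<J$ and $f'\le t$. For $p>0$,
$$t\tanh p\le f(p)\le tp,\qquad f'(p)=\frac{\sinh 2f(p)}{\sinh 2p}. \tag{1}$$

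A *run* of SBP uses a schedule $0=\zeta_1<\dots<\zeta_M=1$ and starts at $a^1=0$. At step $n$, it iterates $\mathcal{BP}_{\zeta_n}$ from $a^{n-1}$ and calls the limit $a^n$. If there is no limit, the run stops. Updates may be synchronous or sequential, provided that every message is updated infinitely often. A fixed damping factor is allowed.

A *solution path* is a continuous family of fixed points that starts at $\zeta=0$. We call a fixed point *stable* if the Jacobian of $\mathcal{BP}_\zeta$ has spectral radius less than one.

### 2.3 The Bethe Approximation & Related Work

Let $S$ denote entropy, $I$ mutual information, and $\chi_{ij}$ the expectation of $x_ix_j$ under $\tilde P_{ij}$. The Bethe free energy of locally consistent pseudomarginals $\tilde P$ is
$$\mathcal F_B=-\sum_i\big(\theta_im_i+S(\tilde P_i)\big)+\sum_{(i,j)\in\mathbf E}\big(I(\tilde P_{ij})-\zeta J_{ij}\chi_{ij}\big). \tag{2}$$
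Every minimizer is a fixed point of BP [12], [14]. We denote the minimum by $\mathcal F_B^*$. For a fixed point $a$, we write $\operatorname{gap}(a)=\mathcal F_B(a)-\mathcal F_B^*$, with both terms taken at the same $\zeta$.

For $\zeta>0$ and $e=(i,j)$, put $t_e=\tanh(\zeta J_e)$ and $w_e=\tanh a_{ij}\tanh a_{ji}/t_e$. On the domain $|a_{ij}|<\zeta|J_{ij}|$, define the analytic function
$$\Phi(a)=\sum_i\ln\frac{2\cosh H_i}{\prod_{j\in N(i)}\cosh a_{ji}}+\sum_e\ln\frac{\cosh \zeta J_e}{1+w_e}. \tag{3}$$
At fixed points, $\Phi=-\mathcal F_B$ [8], [10, Ch. 14].

For unidirectional models with positive fields, Dembo and Montanari [3] proved that the nonnegative fixed point is unique. Koehler [8] proved that BP from fully polarized messages converges quickly to the Bethe optimum, even if some fields vanish. Like the guarantee in [7], these results exclude any opposing field.

With mixed fields, the optimum of an attractive model can still be approximated by discretization [13], but it need not have the most accurate marginals [6]. Watanabe and Fukumizu [12] studied the loss of stability along a family of attractive models. Recently, Watanabe [11] classified the graphs on which the fixed points under a positive field sweep always form a single curve. We know of no earlier bound, in either direction, on how the error of SBP scales with the number of opposing fields.

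The idea behind our example comes from physics. In an inhomogeneous quench, regions that order first impose their choice on those that order later [2], [4]. The scale $h^{2/3}$ is the familiar width of the mean-field critical window. Our contribution is to turn this mechanism into an exponential amplifier for BP, and to prove that its rate is optimal up to a constant.

We will often use that a few changes to a model have little effect on (2). To *absorb* an edge at a fixed point means to delete the edge and add its messages to the fields of their recipients. The remaining messages then form a fixed point with unchanged pseudomarginals.

**Lemma 1.** *Let $\mathcal U'$ arise from $\mathcal U$ by $n$ operations, each of which deletes an edge, deletes an isolated variable, or changes a field. Let both models have bounded potentials. Then restricting pseudomarginals from $\mathcal U$ to $\mathcal U'$ changes $\mathcal F_B$ by at most $Cn$, and the two minima differ by at most $Cn$.*

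*Proof.* Every term of (2) is bounded, which gives the first claim. All pseudomarginals of $\mathcal U'$ are restrictions: use uniform marginals on deleted variables and product marginals on deleted edges. This gives the second claim. ∎

### 2.4 Solution Space of Attractive Models

For attractive models, $\mathcal{BP}_\zeta$ preserves the entrywise order. We call $a$ a *subsolution* if $a\le\mathcal{BP}_\zeta(a)$ and a *supersolution* if $a\ge\mathcal{BP}_\zeta(a)$. The next lemma is essentially contained in [3], [8]. We prove it in the form that we need.

**Lemma 2.** *Consider an attractive model and $\zeta>0$.*

*(a) BP increases from a subsolution to a fixed point, and decreases from a supersolution to a fixed point. In both cases, $\Phi$ does not decrease under synchronous undamped updates that start in its domain.*

*(b) With fields $\theta^+>0$, there is exactly one nonnegative fixed point $a^+$, and it is analytic in $\zeta$. Every fixed point $a$ for the same couplings and fields $|\theta|\le\theta^+$ satisfies $|a|\le a^+$.*

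*Proof.* (a) If $a\le a'\le\mathcal{BP}_\zeta(a)$, then $a'$ is again a subsolution. The iterates are therefore increasing and bounded, and their limit is a fixed point. Differentiating (3) gives
$$\frac{\partial\Phi}{\partial a_{ji}}=\tanh(p_{ij}+a_{ji})-\tanh\big(f_{\zeta J_{ij}}^{-1}(a_{ij})+a_{ji}\big), \tag{4}$$
which has the sign of $\mathcal{BP}_\zeta(a)_{ij}-a_{ij}$. The segment from a subsolution to its image consists of subsolutions, so $\Phi$ does not decrease along it. For supersolutions, both the gradient and the direction of motion change sign.

(b) Let $a^+$ be the limit of BP with fields $\theta^+$, started from the supersolution $(\zeta J_{ij})$. It dominates every subsolution, in particular $0$ and $|a|$.

Now let $b$ be any nonnegative fixed point for $\theta^+$, with Jacobian $A\ge0$. Then $b>0$ and
$$(Ab)_{ij}=f'(p_{ij})(p_{ij}-\theta_i^+)<f(p_{ij})=b_{ij}.$$
Hence $A$ has spectral radius less than one. Concavity gives $0\le a^+-b\le A(a^+-b)$, so $b=a^+$. Analyticity follows from the implicit function theorem. ∎

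## 3 A Product Formula for the Bethe Approximation

Comparing two fixed points through (3) is difficult because the vertex and edge terms have opposite signs. We first remove this cancellation.

Consider a variable $i$ of degree $d$. Let $b_0=\theta_i$, and let $b_1,\dots,b_d$ be its incoming messages in any fixed order. Put $u_r=b_0+\dots+b_{r-1}$ and $v_r=b_{r+1}+\dots+b_d$, so that $u_r+b_r+v_r=H_i$. Define
$$Y_{i,0}=\tanh\theta_i\,\tanh(H_i-\theta_i),\qquad Y_{i,r}=\tanh H_i\,\tanh u_r\,\tanh b_r\,\tanh v_r\quad(1\le r<d).$$

**Theorem 3 (Product Formula).** *At every fixed point with $\zeta>0$,*
$$e^{\Phi(a)}=\prod_e\cosh(\zeta J_e)\prod_i\Big(2\cosh\theta_i\prod_r\sqrt{1+Y_{i,r}}\Big).$$

*Proof.* Isolated variables contribute $2\cosh\theta_i$ to both sides. Fix a variable with $d\ge1$ and drop its index. If a function $\rho$ satisfies $\rho(H-u)=-\rho(u)$, then
$$\sum_{r=0}^d\rho(b_r)=\sum_{r=1}^{d-1}\big(\rho(u_r)+\rho(b_r)+\rho(v_r)\big). \tag{5}$$
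For $d=1$, both sides vanish. For $d\ge2$, the sum telescopes, because $u_1=b_0$, $v_{d-1}=b_d$, and $v_r+u_{r+1}=H$.

Let $\lambda=\ln\cosh$. At a fixed point, the edge that carries $b_r$ has $w_e=\tanh b_r\tanh(H-b_r)$, so
$$\ln(1+w_e)=\lambda(H)-\lambda(b_r)-\lambda(H-b_r).$$
Assign half of each such term in (3) to each endpoint. The variable then contributes $\ln2+\varphi$, where
$$2\varphi=(2-d)\lambda(H)+\sum_{r=1}^d\rho(b_r),\qquad\rho(u)=\lambda(H-u)-\lambda(u).$$

Let $s_1,s_2,s_3$ be the hyperbolic tangents of $u_r,b_r,v_r$, and let $e_1,e_2,e_3$ be their elementary symmetric polynomials. We have
$$(1+s_1s_2)(1+s_1s_3)(1+s_2s_3)=(1+e_2)+e_3(e_1+e_3).$$
Moreover, $\cosh H=(1+e_2)\cosh u_r\cosh b_r\cosh v_r$ and $\tanh H=(e_1+e_3)/(1+e_2)$. It follows that
$$\rho(u_r)+\rho(b_r)+\rho(v_r)=\lambda(H)+\ln(1+Y_r).$$
Substituting this into (5) yields
$$2\varphi=\lambda(H)-\rho(\theta)+\sum_{r\ge1}\ln(1+Y_r)=2\lambda(\theta)+\sum_{r\ge0}\ln(1+Y_r).\qquad∎$$

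Every factor is largest at $a^+$. Below, a superscript $+$ marks quantities evaluated at $a^+$ with fields $\theta^+$.

**Corollary 3.1.** *Consider an attractive model with fields $|\theta|\le\theta^+$, where $h\le\theta_i^+\le C$. Let $\sigma_i=\operatorname{sign}\theta_i$. For every fixed point $a$, the difference $D=\Phi^+-\Phi(a)$ satisfies*
$$D\ \ge\ \frac14\sum_{i,r}\big(Y^+_{i,r}-Y_{i,r}\big)\ \ge\ ch\sum_{i:\,|\theta_i|=\theta_i^+}\big(H_i^+-\sigma_iH_i\big), \tag{6}$$
*and all summands are nonnegative.*

*Proof.* Lemma 2(b) gives $|Y_{i,r}|\le Y^+_{i,r}<1$. Hence $\ln(1+Y^+)-\ln(1+Y)\ge(Y^+-Y)/2$, and the first inequality follows from Theorem 3. If $|\theta_i|=\theta_i^+$, then
$$Y_{i,0}^+-Y_{i,0}=\tanh\theta_i^+\,\big(\tanh(H_i^+-\theta_i^+)-\tanh(\sigma_iH_i-\theta_i^+)\big).$$
All arguments are bounded, which gives the second inequality. ∎

For $\theta=\theta^+$, this recovers the known fact that $a^+$ is the global minimum [7], [8]. We need its extension to models with defects. Put $\Theta=(\Delta+1)W+1$. Given $\mathcal U\in\mathcal M(\Delta,W)$, let $\mathcal U^+$ be the model in which the repulsive edges are deleted and every defect has field $\Theta$.

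**Lemma 4.** *Let $\mathcal U$ have at most $k\ge1$ defects, and let $a$ be a fixed point at $\zeta>0$ with means $m$.*

*(a) The means $m^+$ of the nonnegative fixed point of $\mathcal U^+$ satisfy $\|m-m^+\|_1\le C(\operatorname{gap}(a)+k)/h$.*

*(b) If at most $n$ messages on attractive edges are negative, then $\operatorname{gap}(a)\le C(k+n)$.*

*Proof.* (a) Absorb the repulsive edges. The resulting fields are bounded in absolute value by those of $\mathcal U^+$, and equal to them outside the defects. Lemma 1 gives $D\le\operatorname{gap}(a)+Ck$. Now apply (6) to the other variables. The defects contribute at most $2k$.

(b) Remove the defects and all recipients of negative messages, absorbing their edges. The remaining model is attractive with fields at least $h$, and the remaining messages are nonnegative. By Lemma 2(b) and Corollary 3.1, they form its global minimum. We used $O(k+n)$ operations, so Lemma 1 gives the claim. ∎

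## 4 SBP with a Single Opposing Field

We arrange the variables in layers of doubling size. The couplings decrease slightly from one layer to the next, so the layers become critical one after another, at intervals of order $h^{2/3}$.

During one such interval, a newly ordered layer acquires means of order $h^{1/3}$. Links of strength $h^{2/3}$ turn these means into a field of order $h$ on the next layer. With suitable constants, this overrides that layer's own field just when it chooses its sign. A single variable thus decides the sign of order $h^{-2/3}$ layers. The following statement summarizes the result.

**Properties 1 (Lower Bound).** *For every $\varepsilon\in(0,1)$ there are $W,c,C,h_0>0$ as follows. Let $0<h\le h_0$, and let $L$ be an integer with $2\log_2(1/h)\le L\le ch^{-2/3}$. There is a connected attractive model in $\mathcal M(6,W)$ with $N=2^{L+2}-3$ variables, one field in $[-Ch^{1/3},0)$, and all other fields equal to $h$, such that:*

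1. *The solution path is unique, analytic, and stable on $[0,1]$. Every run with steps of at most $h^{2/3}$ follows it to $\zeta=1$ (Theorem 7).*
2. *At the endpoint, all $N-1$ variables with field $h$ have $m_i\le-1+\varepsilon$, and the gap is at least $chN$ (Theorem 8).*
3. *The exact means average at least $1-\varepsilon$. So do the means at every global Bethe minimum (Theorem 8).*
4. *Synchronous BP from uniform messages has $m_i\ge1-\varepsilon$ at all but $h^{-C}$ variables, from iteration $C\ln(1/h)$ onward (Theorem 8).*

### 4.1 Construction

There is an absolute constant $\gamma>0$ with the following property [1]. For every even $n\ge4$, some $3$-regular graph on $n$ vertices has at least $\gamma\min(|S|,n-|S|)$ edges leaving each vertex set $S$. (The cited result covers large $n$. For the remaining values, any connected $3$-regular graph will do.)

For $J\ge1$, let $\alpha_J$ be the positive solution of $\alpha=f_J(2\alpha)$, so that $\tanh^2\alpha_J=2\tanh J-1$. Fix $J$ such that $\tanh\alpha_J\ge1-\varepsilon/2$ and $J\gamma\varepsilon\ge8$. Let $J_c=\operatorname{artanh}\frac12$, and set
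$$\zeta_*=\frac{J_c}{2J},\quad K=\frac{h^{2/3}}{30},\quad\eta=\frac{120\,h^{1/3}}{\zeta_*},\quad\beta=\frac h{\eta^2},\quad\delta=20\eta^2,\quad\zeta[\tau]=\zeta_*(1+\tau\delta).$$
We require $L\le1/\delta$, which is the condition $L\le ch^{-2/3}$. For small $h$,
$$3h\le\eta\le\tfrac12,\qquad3h\le\beta,\qquad4K\beta\le h,\qquad\zeta_*K\eta=4h. \tag{7}$$

**Example 1.** Layer $0$ is a single variable, the *seed*, with field $-3\eta$. For $1\le\ell\le L$, layer $\ell$ is a $3$-regular graph as above on $2^{\ell+1}$ variables with field $h$. Its *internal* edges have coupling $J^{(\ell)}=J_c/\zeta[\ell]\in[J,2J]$.

The seed is the parent of the four variables in layer $1$. Every variable in layers $1,\dots,L-1$ has two children in the next layer, and every variable other than the seed has one parent. Each child is joined to its parent by a *link* with coupling $K$. The model lies in $\mathcal M(6,2J)$.

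Write $t_\ell=\tanh(\zeta J^{(\ell)})$. We have $2\tanh(J_c(1\pm\delta/8))=1\pm\frac3{16}J_c\delta+O(\delta^2)$ and $\frac3{16}J_c>\frac1{10}$. Since $1+\ell\delta\le2$, it follows for small $h$ that
$$2t_\ell\le1-2\eta^2\ \text{ if }\zeta\le\zeta[\ell-\tfrac14],\qquad2t_\ell\ge1+2\eta^2\ \text{ if }\zeta\ge\zeta[\ell+\tfrac14]. \tag{8}$$
In the second case, (1) gives
$$f_{\zeta J^{(\ell)}}(2\alpha)\ge(1+2\eta^2)\big(1-\tfrac43\alpha^2\big)\alpha\ge\alpha\qquad(0\le\alpha\le\eta). \tag{9}$$

### 4.2 Solution Path

In this subsection we reverse all signs. The seed has field $3\eta$, the other variables have field $-h$, and we show that they become positive.

We cover $[0,1]$ by the overlapping stages
$$I_0=\big[0,\zeta[\tfrac34]\big],\qquad I_s=\big[\zeta[s-\tfrac34],\zeta[s+\tfrac34]\big]\quad(0<s<L),\qquad I_L=\big[\zeta[L-\tfrac34],1\big].$$
For stage $s$, define a message vector $\underline a^s$ by the following table.

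| Layer $\ell$ of the sender | Internal message | Link message |
|---|---|---|
| $\ell<s$ | $\eta$ | $4h$ |
| $\ell=s$ | $0$ | $-h$ |
| $\ell>s$ | $-\beta$ | $-h$ |

The *outside input* of a variable is its field plus its incoming link messages. If $a\ge\underline a^s$, the outside input is at least $-h+4h-2h=h$ in layers $1,\dots,s$. It is at least $-4h$ in the later layers.

**Lemma 5.** *For $\zeta\in I_s$, the vector $\underline a^s$ is a subsolution.*

*Proof.* First, consider an internal message in layer $\ell$. If $\ell<s$, its cavity field is at least $2\eta$, and (9) applies. If $\ell=s$, its cavity field is positive. If $\ell>s$, then (1) and (8) bound its update from below by
$$-t_\ell(4h+2\beta)\ge-2h-(1-2\eta^2)\beta=-\beta .$$

Second, consider a link message sent from layer $\ell$. If $\ell\ge s$, its cavity field is at least $-3h-3\beta\ge-4\beta$. Its update is then at least $-4K\beta\ge-h$.

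If $\ell<s$, its cavity field is at least $3\eta-3h\ge2\eta$. This includes the seed. Since $\zeta\ge\zeta_*$, and $\tanh u\ge u/\sqrt2$ on $[0,1]$, the update is at least
$$\tanh(\zeta_*K)\tanh(2\eta)\ge\zeta_*K\eta=4h. \tag{10}$$
∎

Next, we show that each stage passes its sign on to the following one.

**Lemma 6.** *For $\zeta\in I_s\cap I_{s+1}$, every fixed point $a\ge\underline a^s$ satisfies $a\ge\underline a^{s+1}$.*

*Proof.* If $s\ge1$, let $\alpha\ge0$ be the smallest internal message of layer $s$. With $f$ the update function of that layer, $\alpha\ge f(h+2\alpha)>f(2\alpha)$. Thus $\alpha>\eta$ by (9). By (10), every link message sent from layer $s$ is then at least $4h$. For $s=0$, (10) applies directly.

The outside input of layer $s+1$ is therefore at least $h$. Let $\alpha'$ be its smallest internal message. If $\alpha'<0$, then (1) and (8) give $\alpha'\ge2t_{s+1}\alpha'>\alpha'$, a contradiction. The other entries of $\underline a^{s+1}$ equal those of $\underline a^s$. ∎

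**Theorem 7 (Property 1.1).** *For $\zeta\in I_s$, there is exactly one fixed point above $\underline a^s$, and it is stable. These fixed points form the unique solution path, which is analytic on $[0,1]$. Every run with steps of at most $h^{2/3}$ converges to this path at every step.*

*Proof.* At $\zeta=0$, the BP map is identically zero. For $\zeta>0$, let $a$ be the limit of synchronous BP from $\underline a^s$. It is the smallest fixed point above $\underline a^s$. The iteration treats all variables of a layer alike, so the internal messages of each layer are equal.

We first bound the slopes of the updates above $a$. In a layer $1\le\ell\le s$, the internal cavity field $p$ is positive and satisfies $p\ge h+2f(p)$. Concavity and (1) give
$$2f'(p)\le\min\Big\{1-\frac hp,\ \frac1{\cosh p}\Big\}\le1-\frac{h^{2/3}}3=:q .$$
For the last inequality, use the first term if $p\le h^{1/3}$ and the second otherwise. By concavity, the bound persists for all larger cavity fields. In a layer $\ell>s$, (8) gives $2f'\le q$ everywhere. On links, $f'\le K$.

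Let $A$ be the nonnegative matrix obtained from the BP Jacobian by using slope $q/2$ for internal messages and slope $K$ for link messages. Let $v$ equal $1$ on internal messages and $6K$ on link messages. An internal message has two internal inputs and at most three link inputs, so its entry of $Av$ is at most $q(1+9K)<1$. A link message has at most five inputs, so its entry is at most $5K$. Thus $Av<v$, and $A$ has spectral radius less than one.

It follows that $a$ is stable. Any fixed point $a'\ge a$ satisfies $0\le a'-a\le A(a'-a)$, so $a'=a$.

Uniqueness and compactness make $a$ continuous on each $I_s$. Lemma 6 shows that the pieces agree on the overlaps. The implicit function theorem then gives analyticity and uniqueness of the path.

Finally, start BP between $\underline a^s$ and the supersolution $(J_{ij})$. The iterates stay between those started from these two vectors, and both of these converge to $a$ by Lemma 2(a). Each overlap has length $\zeta_*\delta/2\ge h^{2/3}$, so any two consecutive points of the schedule lie in a common stage. Induction over the schedule completes the proof. ∎

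### 4.3 Accuracy of SBP

We now return to the signs of Example 1.

**Theorem 8 (Properties 1.2–1.4).** *For sufficiently small $h$, the model of Example 1 has Properties 1.2, 1.3, and 1.4.*

*Proof.* First, consider the endpoint. In the reversed model, it lies above $\underline a^L$. The common internal message $\alpha\ge0$ of any layer satisfies $\alpha\ge f_J(h+2\alpha)$, so $\alpha>\alpha_J$. In the original signs, every variable other than the seed has
$$m_i\le-\tanh(3\alpha_J)\le-1+\varepsilon/2 .$$

Second, consider the Bethe optimum. In $\mathcal U^+$, the vector with $\alpha_J$ on internal edges and $0$ on links is a subsolution. Hence $m_i^+\ge1-\varepsilon/2$ outside the seed. By Lemma 4(a), the means $m^*$ of a global minimum satisfy $\|m^*-m^+\|_1\le C/h$. This is $o(N)$ as $h\to0$, since $N\ge h^{-2}$. The endpoint has $\|m-m^+\|_1\ge N-1$, so the same lemma shows that its gap is at least $chN$.

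Third, consider the exact means. Setting the field of the seed to zero changes each probability by a factor between $e^{-6\eta}$ and $e^{6\eta}$, and thus each mean by $O(\eta)$. All fields are then nonnegative. By Griffiths' inequality [5], the means of an attractive model with nonnegative fields are nondecreasing in its couplings. We may therefore delete the links and lower all internal couplings to $J$.

Take an isolated layer with $n$ variables, and let $S$ be its set of negative variables. Comparing each configuration with the all-positive one gives
$$P\big(\varepsilon n/8\le|S|\le3n/4\big)\le2^ne^{-J\gamma\varepsilon n/4}\le2^{-n}.$$
Comparing it with its negation gives $P(|S|>3n/4)\le e^{-hn}$. Every layer with $n\ge h^{-3/2}$ thus has an average mean of at least $1-\varepsilon/4-o(1)$. The other layers contain $O(h^{-3/2})=o(N)$ variables.

Finally, consider plain BP. Let $\alpha^{(0)}=0$ and $\alpha^{(n+1)}=f_J(h+2\alpha^{(n)})$. Then $\alpha^{(1)}\ge ch$. By concavity, the sequence grows by at least the factor $2f_J(\alpha_J)/\alpha_J>1$ until it exceeds $\alpha_J/2$. This happens at an iteration $T=O(\ln(1/h))$.

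If the seed had field zero, all messages would be nonnegative, and all internal messages at iteration $T$ would be at least $\alpha^{(T)}$. Messages sent from layers $\ell\ge T$ do not yet depend on that field, so the bound holds for them in the actual model.

Link messages are always at least $-K$, and $f_J(\alpha_J-3K)\ge\alpha_J/2$ for small $h$. The internal messages of these layers therefore never fall below $\alpha_J/2$ again, and their variables have $H_i\ge3\alpha_J/2-3K\ge\alpha_J$. The earlier layers contain at most $2^{T+1}\le h^{-C}$ variables. ∎

## 5 A Matching Upper Bound

In Example 1, the number of reversed variables doubles whenever $\zeta$ grows by a constant multiple of $h^{2/3}$. We now show that this rate is the worst possible, up to a constant.

**Properties 2 (Upper Bound).** *For bounded degrees and potentials, let $\zeta_0=1/(4\Delta W)$.*

1. *In an attractive model with all $|\theta_i|\ge h$, the difference $D$ from Corollary 3.1 grows at a relative rate of at most $Ch^{-2/3}$ for $\zeta\ge\zeta_0$ (Lemma 9).*
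2. *Fixed points that obey this bound exist even beyond the end of a branch (Lemma 10).*
3. *Such fixed points bound every run with steps of at most $ch$ from below. With at most $k\ge1$ defects, its distance to the Bethe optimum is at most $k\exp(Ch^{-2/3})$ (Theorem 11).*

In Sections 5.1 and 5.2, the model is attractive with $h\le|\theta_i|\le C$. We take $\theta^+=|\theta|$ and write $D(\zeta,a)=\Phi^+(\zeta)-\Phi(a;\zeta)$.

### 5.1 Growth of the Free Energy Difference

**Lemma 9 (Property 2.1).** *At every fixed point with $\zeta_0\le\zeta\le1$, we have $\partial_\zeta D\le Ch^{-2/3}D$.*

*Proof.* By (4), $a^+$ is a stationary point. Also, $|w_e|\le w_e^+\le\tanh W$. Differentiating (3) therefore gives
$$\partial_\zeta D=\sum_e\frac{2J_e}{\sinh2\zeta J_e}\cdot\frac{w_e^+-w_e}{(1+w_e^+)(1+w_e)}\le C\sum_e(w_e^+-w_e). \tag{11}$$
For $e=(i,j)$, put $V_e=\tanh^2p_{ij}+\tanh^2p_{ji}$, so that $V_e\le V_e^+$. Call $e$ *light* if $V_e^+<h^{2/3}$ and *heavy* otherwise.

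*Light edges.* We have $w_e=\tanh(\sigma_ia_{ji})\tanh(\sigma_ip_{ij})$. Both factors are at most $h^{1/3}$ in absolute value, at $a$ and at $a^+$. Hence
$$w_e^+-w_e\le h^{1/3}\big(a_{ji}^+-\sigma_ia_{ji}+p_{ij}^+-\sigma_ip_{ij}\big)=h^{1/3}(H_i^+-\sigma_iH_i).$$
Each variable is charged at most $\Delta$ times. By (6), the light edges contribute at most $Ch^{-2/3}D$ to (11).

*Heavy edges.* Considering $w_e\ge0$ and $w_e<0$ separately shows that every edge satisfies
$$w_e^+V_e^+-w_eV_e\ge\tfrac12V_e^+(w_e^+-w_e)\ge0 .$$
Since $1-t_e^2\ge c$, it suffices to prove
$$\sum_e(1-t_e^2)\big(w_e^+V_e^+-w_eV_e\big)\le CD. \tag{12}$$

We use the telescoping identity (5) again, now with
$$\rho_H(u)=\tanh u\,\tanh(H-u)\,\big(\tanh^2(H-u)-\tanh^2u\big).$$
At a fixed point, $\rho_{H_i}(a_{ji})=w_e(\tanh^2p_{ij}-t_e^2\tanh^2p_{ji})$. The two ends of an edge thus sum to $(1-t_e^2)w_eV_e$.

Consider the analytic function $\rho_H(u)+\rho_H(b)+\rho_H(v)$ of $(u,b,v)\in\mathbb R^3$, where $H=u+b+v$. It vanishes on each of the four planes $u=0$, $b=0$, $v=0$, and $H=0$. We can divide it successively by these four linear forms. Since $\tanh(u)/u$ is analytic and positive, the function equals
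$$\tanh H\,\tanh u\,\tanh b\,\tanh v\cdot Q(u,b,v)$$
for an analytic function $Q$ on $\mathbb R^3$. Moreover, $Q(-u,-b,-v)=Q(u,b,v)$.

Put $Q_{i,r}=Q(u_r,b_r,v_r)$ for $r\ge1$, and $Q_{i,0}=\tanh^2\theta_i-\tanh^2(H_i-\theta_i)$. Then (5) gives
$$\sum_e(1-t_e^2)w_eV_e=\sum_{i,r}Y_{i,r}Q_{i,r}$$
at both fixed points. By (6), inequality (12) follows if every pair $(i,r)$ satisfies
$$Y^+Q^+-YQ=(Y^+-Y)Q+Y^+(Q^+-Q)\le C(Y^+-Y).$$

All arguments lie in a fixed compact set, on which $Q$ is bounded and Lipschitz. So only $Y^+(Q^+-Q)$ needs attention. For $r=0$, it is nonpositive, because $|H_i-\theta_i|\le H_i^+-\theta_i^+$.

For $r\ge1$, choose $\sigma\in\{\pm1\}$ with $\sigma H_i=|H_i|$. The vector $(u_r^+,b_r^+,v_r^+)-\sigma(u_r,b_r,v_r)$ is nonnegative, and its entries sum to $H_i^+-|H_i|$. As $Q$ is even,
$$|Q^+-Q|\le C(H_i^+-|H_i|)\le C(m_i^+-|m_i|).$$
Comparing the other three factors of $Y$ with those of $Y^+$ gives
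$$Y^+-Y\ge Y^+\big(1-|m_i|/m_i^+\big)\ge Y^+(m_i^+-|m_i|).$$
Together, these two bounds show that $Y^+(Q^+-Q)\le C(Y^+-Y)$. ∎

### 5.2 Passing Between Branches

Lemma 9 can be integrated along a smooth branch of fixed points. We do not assume that such a branch reaches $\zeta=1$, so we must also control jumps.

Choose $\Lambda=Ch^{-2/3}$ to exceed the rate in Lemma 9, and define
$$G(\zeta,a)=e^{-\Lambda\zeta}D(\zeta,a).$$
This function is analytic. At fixed points with $\zeta\in[\zeta_0,1]$ and $G>0$, it satisfies
$$\nabla_aG=0,\qquad\partial_\zeta G<0. \tag{13}$$

We use the curve selection lemma [9] in the following form. Suppose that a set is defined near a point $P$ by finitely many real-analytic equations and inequalities, and that it accumulates at $P$. Then some analytic curve starts at $P$ and lies in the set for all small positive times.

**Lemma 10 (Property 2.2).** *Let $g>0$ and $\zeta_0\le\zeta_a\le\zeta_b\le1$. Let $z$ be a fixed point at $\zeta_a$ with $G(\zeta_a,z)\le g$. Let $u\ge z$ be a supersolution for every $\zeta\in[\zeta_a,\zeta_b]$. Then there is a fixed point $z'\le u$ at $\zeta_b$ with $G(\zeta_b,z')\le g$.*

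*Proof.* Let $\Sigma$ be the compact set of pairs $(\zeta,a)$ for which $\zeta\in[\zeta_0,1]$ and $a$ is a fixed point at $\zeta$.

First, we show that small moves cannot cross the level $g$ upward. We claim that there is $\kappa>0$ such that, for all $(\zeta,a),(\zeta',a')\in\Sigma$,
$$\zeta\le\zeta'\le\zeta+\kappa,\quad G(\zeta,a)\le g,\quad G(\zeta',a')\le G(\zeta,a)+\kappa\quad\Longrightarrow\quad G(\zeta',a')\le g. \tag{14}$$
Otherwise, take a convergent sequence of counterexamples with $\kappa\to0$. The limits $(\bar\zeta,\bar a)$ and $(\bar\zeta,\bar a')$ both have $G=g$. After passing to a subsequence, one of two cases holds.

- Always $\zeta'\ge\bar\zeta$. Then $\Sigma\cap\{\zeta\ge\bar\zeta,\ G>g\}$ accumulates at $(\bar\zeta,\bar a')$. Along a selected curve, $\zeta$ is analytic and hence initially nondecreasing. By (13), $G$ is initially nonincreasing, which contradicts $G>g$.
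- Always $\zeta\le\zeta'<\bar\zeta$. Then $\Sigma\cap\{\zeta<\bar\zeta,\ G\le g\}$ accumulates at $(\bar\zeta,\bar a)$. Along a selected curve, $\zeta$ initially decreases strictly. By (13), $G$ increases strictly, which contradicts $G\le g$.

Second, we construct such moves. Put $\tau=\kappa/(4N)$ and let $(\zeta,a)\in\Sigma$. Lowering all fields by $\tau$ makes $a$ a strict supersolution at $\zeta$. By compactness, there is $\kappa'\in(0,\kappa]$, independent of $(\zeta,a)$, such that the following holds for all $\zeta'\in[\zeta,\min(1,\zeta+\kappa')]$. The vector $a$ remains a supersolution for the lowered fields at $\zeta'$, and $G(\zeta',a)\le G(\zeta,a)+\kappa/2$.

At $\zeta'$, iterate BP with the lowered fields from $a$. It decreases to a fixed point $y$. For the original fields, $y$ is a subsolution, and BP increases from $y$ to a fixed point $a'$. If $a\le u$ and $\zeta'\in[\zeta_a,\zeta_b]$, then $y\le u$ and hence $a'\le u$.

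By Lemma 2(a), neither iteration decreases $\Phi$. Each of the two changes of the fields alters $\Phi$ by at most $N\tau$. Thus
$$G(\zeta',a')\le G(\zeta',a)+2N\tau\le G(\zeta,a)+\kappa .$$
By (14), the move preserves $G\le g$. Finitely many moves lead from $\zeta_a$ to $\zeta_b$. ∎

The size of these moves depends on the model, but they occur only in the analysis. The steps of SBP can be much larger.

### 5.3 Accuracy of SBP

**Theorem 11 (Property 2.3).** *For all $\Delta,W\ge1$ there are $c,C>0$ as follows. Let $h\in(0,1]$, and let $\mathcal U\in\mathcal M(\Delta,W)$ have at most $k\ge1$ defects. Consider a run of SBP with steps of at most $ch$. Every fixed point $a^n$ that it reaches satisfies*
$$\operatorname{gap}(a^n)+\|m(a^n)-m^*\|_1\le k\exp\big(Ch^{-2/3}\big),$$
*where $m^*$ are the means of any global Bethe minimum at $\zeta_n$.*

*Proof.* We compare the run with an attractive model $\mathcal U^-$. To obtain it, delete the repulsive edges, give every defect the field $-\Theta$, and lower every other field by $h/2$. Lemmas 9 and 10 apply to $\mathcal U^-$ with $h/2$ in place of $h$. In this proof, $D$, $G$, and the superscript $+$ refer to $\mathcal U^-$, and messages are compared on attractive edges only.

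First, we show that the margin $h/2$ pays for one step of the schedule. For all message vectors with $|a|\le W$,
$$\mathcal{BP}_{\zeta'}(a)\ge\mathcal{BP}^-_\zeta(a)\qquad\text{if }\zeta_0\le\zeta\le\zeta'\le\zeta+ch. \tag{15}$$
A cavity field $p$ of $\mathcal U$ has $|p|\le\Theta$ and exceeds its counterpart in $\mathcal U^-$ by at least $h/2$. It therefore suffices to show $f_{\zeta'J}(p)\ge f_{\zeta J}(p-h/2)$ for $J>0$. This is clear for $p\ge0$. For $p<0$ and sufficiently small $c$,
$$\frac{\tanh\zeta'J}{\tanh\zeta J}\le\frac{\zeta'}\zeta\le1+\frac{ch}{\zeta_0}\le1+\frac{h}{2\cosh^2(\Theta+1)}\le\frac{\tanh(|p|+h/2)}{\tanh|p|},$$
which proves (15). We also take $c\le\zeta_0$.

For $\zeta\le2\zeta_0$, BP is a contraction in the maximum norm for both models. Their fixed points are then unique and globally optimal, so the theorem holds in this range.

Second, for every step reached with $\zeta_n\ge\zeta_0$, we find a fixed point $z^n$ of $\mathcal U^-$ at $\zeta_n$ such that
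$$z^n\le a^n,\qquad G(\zeta_n,z^n)\le g:=2\Theta k. \tag{16}$$
The first such step has $\zeta_n\le2\zeta_0$. By (15), $a^n$ is a supersolution for $\mathcal U^-$, so it lies above the unique fixed point $z^n$. Reversing the fields of the defects changes (2), and hence its minimum, by at most $2\Theta k$. Thus $G\le D\le g$.

Suppose that (16) holds at step $n-1$. By (15), every update at step $n$ keeps the messages above $z^{n-1}$, so $a^n\ge z^{n-1}$. Again by (15), $a^n$ is a supersolution for $\mathcal U^-$ throughout $[\zeta_{n-1},\zeta_n]$. Lemma 10 with $u=a^n$ now provides $z^n$.

Finally, we count the negative messages. By (16), $D(\zeta_n,z^n)\le2\Theta ke^\Lambda$. Suppose that a variable $i$ is not a defect and that $a^n_{ij}<0$. Then $z^n_{ij}<0$, so $p_{ij}(z^n)<0$, whereas $p^+_{ij}\ge h/2$. Since $z^n\le a^+$, it follows that $H_i^+-H_i(z^n)\ge h/2$.

By (6), there are at most $CD/h^2$ such variables. Hence at most $Cke^\Lambda/h^2$ messages of $a^n$ are negative, and Lemma 4(b) gives
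$$\operatorname{gap}(a^n)\le Cke^\Lambda/h^2 .$$
Applying Lemma 4(a) to $a^n$ and to a global minimum gives $\|m(a^n)-m^*\|_1\le Cke^\Lambda/h^3$. The powers of $h$ are absorbed into $\exp(Ch^{-2/3})$. ∎

The two bounds together locate the field strength at which SBP becomes robust.

**Corollary 11.1 (Robustness Threshold).** *Fix $\varepsilon\in(0,1)$, $\Delta\ge6$, and a sufficiently large $W$. There are $c_1,C_1>0$ such that the following holds for runs with steps of at most $ch$.*

*(a) If a model in $\mathcal M(\Delta,W)$ has at most $k$ defects, $1\le k<N$, and $h\ge C_1(\ln(N/k))^{-3/2}$, then every fixed point reached satisfies $\frac1N\|m-m^*\|_1\le\sqrt{k/N}$.*

*(b) For every $k\ge1$, there are attractive models in $\mathcal M(\Delta,W)$ with $k$ defects, arbitrarily large $N/k$, and $h=c_1(\ln(N/k))^{-3/2}$, on which SBP reaches $\zeta=1$ with $\frac1N\|m-m^*\|_1\ge2-3\varepsilon$.*

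*Proof.* For (a), choose $C_1$ such that $Ch^{-2/3}\le\frac12\ln(N/k)$ in Theorem 11. For (b), take $k$ disjoint copies of Example 1. If $c_1$ is small and $L$ is large, the conditions of Properties 1 hold. ∎

## 6 Conclusion

We determined how far the optimality of SBP extends beyond unidirectional models when degrees and potentials are bounded. One opposing field can reverse $\exp(\Omega(h^{-2/3}))$ variables with field $h$, although the solution path is analytic and stable. With steps of at most $ch$, no model exceeds this exponent. Thus SBP tolerates a vanishing fraction of defects if $h$ is constant, but not always a single defect if $h$ is a small multiple of $(\ln N)^{-3/2}$.

The upper bound compares SBP with the Bethe optimum, not with the exact marginals, and it does not assert that BP converges at every step. We leave open whether it holds for coarser schedules or with extrapolated messages. The lower bound applies to every method that follows the solution path to its end.
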